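# A SHORT CONVERGENCE PROOF FOR AN AUGMENTED LAGRANGIAN METHOD IN NON-LIPSCHITZ PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained convergence proof for the augmented Lagrangian method of Chen, Guo, Lu, and Ye, which minimizes a smooth function plus a lower semicontinuous function $\Phi$ under smooth constraints. If the objective is bounded below on the constraint set of the subproblems, the constraint violation tends to zero. If the subproblem tolerances also tend to zero, an accumulation point is a Karush–Kuhn–Tucker (KKT) point under the relaxed constant positive linear dependence (RCPLD) condition, the basic qualification, and a limit condition on $\Phi$. The limit condition holds for every continuous $\Phi$ and for the $\ell_0$ penalty. The original proof uses it tacitly, and an example shows that the theorem is false without it. Our proof needs no subdifferential sum rule, normal cone formula, or stability theorem for the qualification conditions. It also removes one original hypothesis, the constraint qualification for the subproblems.

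**Key words.** non-Lipschitz programming, augmented Lagrangian method, constraint qualification, quadratic penalty

**AMS subject classifications.** 90C26, 90C30, 49J52

## 1. Introduction

This paper concerns the problem

$$
\min\ f(x)+\Phi(x)\quad\text{s.t.}\quad c(x)=0,\ \ d(x)\le 0. \tag{1.1}
$$

The mappings $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$, and $d:\mathbb R^n\to\mathbb R^p$ are of class $C^1$, while $\Phi:\mathbb R^n\to\mathbb R$ is only lower semicontinuous. The standard example is $\Phi(x)=\sum_i|x_i|^q$ with $0<q<1$, which promotes sparsity in portfolio selection and signal recovery.

Building on Lu and Zhang [13], Chen, Guo, Lu, and Ye [6] designed an augmented Lagrangian (AL) method for (1.1). It penalizes the "hard" constraints and keeps the "easy" ones in the subproblems. Their main result [6, Theorem 3.1] assumes vanishing tolerances and an objective that is bounded below on the easy set. It says that accumulation points are feasible, and that they are KKT points if the basic qualification (BQ) holds and RCPLD holds for both the full system and the easy subsystem.

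The proof in [6] computes exact multipliers for the easy constraints at each iterate. For this it transfers BQ from the feasible set to the easy set, extends BQ and RCPLD to nearby points (the latter by [3, Theorem 4]), applies the limiting sum rule [15, Corollary 10.9], and invokes the description of the normal cone under RCPLD [10, Theorem 3.2].

Compact analyses of related methods have since appeared for lower semicontinuous [7, 12], locally Lipschitz [11], and smooth [5] objectives. These methods safeguard their multiplier estimates, so the ratio of the estimate to an unbounded penalty parameter tends to zero by construction. For the method of [6] this has to be proved. Moreover, [7, 12] reach the KKT conditions through asymptotic qualification conditions that postulate the required passage to the limit. We know of no later proof of the theorem of [6] itself.

The statement of that theorem needs one correction. Kruger and Mehlitz [12] observed that its proof takes limits of subgradients as though $\Phi(x^k)\to\Phi(x^*)$, which the hypotheses do not guarantee; see also [8] on the role of this requirement. Example 3.1 below shows that the KKT assertion as printed can fail, so we make the missing condition explicit. It is automatic for continuous $\Phi$, which is the setting in which Guo and Ye [9] describe the results of [6].

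Our aim is to prove the corrected theorem directly from the definitions. There are two simplifications.

- Exact multipliers at the iterates are unnecessary. One quadratic penalization gives approximate multipliers for the easy constraints at a nearby point, with no qualification condition (Lemma 2.2). This replaces the whole chain of results listed above. BQ and RCPLD are then used only at the accumulation point, and RCPLD for the easy subsystem is not used at all.
- Feasibility and complementarity follow from a single limit: the multiplier step divided by the penalty parameter tends to zero (Lemma 3.1). The multipliers of inactive constraints are then eventually zero, so no error terms have to be carried for them.

The individual techniques have precedents. The penalty proof of multiplier rules goes back to McShane [14] and is applied to local minimizers of non-Lipschitz problems in [7, Proposition 2.5]. Lemma 2.2 is a version for subgradients, in the spirit of fuzzy sum rules. For smooth problems, approximate multipliers for the easy constraints are built into the stopping test of [2]. Lemma 2.1(ii) is the known fact that RCPLD implies the cone-continuity property of [4], and we prove it by the Carathéodory reduction used in [3, 6]. In Lemma 3.1, the idea of summing a geometric series from the last penalty increase is taken from [6]. Writing the AL function in terms of consecutive multipliers is classical; see, e.g., [1].

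Section 2 proves the two lemmas that do not involve the algorithm. Section 3 recalls the method and proves the theorem.

### 1.1. Notation and terminology

The norm $\|\cdot\|$ is Euclidean, and $\mathcal B_r(x)$ is the closed ball of radius $r$ about $x$. For vectors, $\max$, $\min$, $|\cdot|$, and $[\cdot]_+:=\max\{\cdot,0\}$ act entrywise. The columns of $\nabla c(x)$ are the gradients $\nabla c_i(x)$. We write $\mathcal F$ for the feasible set of (1.1) and put $\mathcal I_d(x):=\{j\mid d_j(x)=0\}$.

Let $\phi$ be finite at $x$. As in [15, Definition 8.3], the regular subdifferential $\hat\partial\phi(x)$ consists of all $w$ with $\phi(z)\ge\phi(x)+w^T(z-x)+o(\|z-x\|)$. Consider all sequences satisfying

$$
z^k\to x,\qquad \phi(z^k)\to\phi(x),\qquad w^k\in\hat\partial\phi(z^k). \tag{1.2}
$$

The limits of $w^k$ form the limiting subdifferential $\partial\phi(x)$. The limits of $t_kw^k$ with $0<t_k\to0$ form the horizon subdifferential $\partial^\infty\phi(x)$. For a closed set $\mathcal D$ with indicator function $\delta_{\mathcal D}$, the normal cone is $\mathcal N_{\mathcal D}(x):=\partial\delta_{\mathcal D}(x)$.

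We use one rule of calculus, which is immediate from the definition: if $g$ is differentiable and $z$ is a local minimizer of $\phi+g$, then $-\nabla g(z)\in\hat\partial\phi(z)$.

## 2. Exact and approximate optimality conditions

Fix $x^*\in\mathcal F$. For $z\in\mathbb R^n$, define the convex cone

$$
K(z):=\big\{\nabla c(z)\mu+\nabla d(z)\nu\ \big|\ \mu\in\mathbb R^m,\ \nu\in\mathbb R^p_+,\ \nu_j=0\text{ for } j\notin\mathcal I_d(x^*)\big\}.
$$

The gradients are evaluated at $z$, but the active set is that of $x^*$.

**Definition 2.1** (see [6]). *The point $x^*$ is a KKT point of* (1.1) *if $-\nabla f(x^*)\in\partial\Phi(x^*)+K(x^*)$. It satisfies BQ if $-\partial^\infty\Phi(x^*)\cap\mathcal N_{\mathcal F}(x^*)=\{0\}$.*

**Definition 2.2** (see [3]). *Choose $\mathcal I$ so that the vectors $\nabla c_i(x^*)$, $i\in\mathcal I$, form a basis of the range of $\nabla c(x^*)$. The system $c(x)=0$, $d(x)\le0$ satisfies RCPLD at $x^*$ if, for all $z$ in some neighborhood of $x^*$,*

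- *$\nabla c(z)$ has the same rank as $\nabla c(x^*)$, and*
- *the vectors $\nabla c_i(z)$, $i\in\mathcal I$, and $\nabla d_j(z)$, $j\in\mathcal J$, are linearly dependent whenever $\mathcal J\subseteq\mathcal I_d(x^*)$ and*
$$
\sum_{i\in\mathcal I}\alpha_i\nabla c_i(x^*)+\sum_{j\in\mathcal J}\beta_j\nabla d_j(x^*)=0\quad\text{for some }(\alpha,\beta)\ne0\text{ with }\beta\ge0. \tag{2.1}
$$

The first lemma contains all that we need to know about $K$.

**Lemma 2.1.** (i) *$K(x^*)\subseteq\mathcal N_{\mathcal F}(x^*)$.*

(ii) *Suppose that RCPLD holds at $x^*$. If $z^k\to x^*$, $u^k\in K(z^k)$, and $u^k\to u$, then $u\in K(x^*)$.*

*Proof.* (i) Each $u\in K(x^*)$ is the gradient at $x^*$ of a function $\mu^Tc+\nu^Td$ that is nonpositive on $\mathcal F$ and zero at $x^*$. Thus $x^*$ minimizes $\delta_{\mathcal F}-\mu^Tc-\nu^Td$, which gives $u\in\hat\partial\delta_{\mathcal F}(x^*)\subseteq\mathcal N_{\mathcal F}(x^*)$.

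(ii) For large $k$, the vectors $\nabla c_i(z^k)$, $i\in\mathcal I$, are linearly independent. By the rank condition they span the range of $\nabla c(z^k)$. Hence we can write

$$
u^k=\sum_{i\in\mathcal I}\alpha_i^k\nabla c_i(z^k)+\sum_{j\in\mathcal J_k}\beta_j^k\nabla d_j(z^k),\qquad\beta^k\ge0, \tag{2.2}
$$

with $\mathcal J_k\subseteq\mathcal I_d(x^*)$ of least cardinality. The gradients in (2.2) are linearly independent. Indeed, a dependence would involve some $j\in\mathcal J_k$, and subtracting a suitable multiple of it would make one entry of $\beta^k$ zero while keeping $\beta^k\ge0$.

Pass to a subsequence on which $\mathcal J_k$ is a fixed set $\mathcal J$. If $(\alpha^k,\beta^k)$ were unbounded, dividing (2.2) by its norm and taking a subsequential limit would give (2.1). RCPLD would then make the gradients in (2.2) dependent for large $k$. So the coefficients are bounded, and a subsequential limit in (2.2) gives $u\in K(x^*)$. ∎

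Now split the constraints into hard and easy parts, $c=(c^{\mathbf h},c^{\mathbf e})$ and $d=(d^{\mathbf h},d^{\mathbf e})$, and put

$$
\mathcal X:=\{x\mid c^{\mathbf e}(x)=0,\ d^{\mathbf e}(x)\le0\},\qquad P(z):=\tfrac12\|c^{\mathbf e}(z)\|^2+\tfrac12\|[d^{\mathbf e}(z)]_+\|^2 .
$$

The function $P$ vanishes exactly on $\mathcal X$. Constraints that are inactive at $x^*$ stay negative nearby, so

$$
\nabla P(z)=\nabla c^{\mathbf e}(z)\,c^{\mathbf e}(z)+\nabla d^{\mathbf e}(z)\,[d^{\mathbf e}(z)]_+\in K(z)\quad\text{for all $z$ near $x^*$}. \tag{2.3}
$$

The next lemma separates $\Phi$ from the easy constraints. It needs no qualification condition because the point $z$ may lie outside $\mathcal X$.

**Lemma 2.2.** *Let $x\in\mathcal X$, $v\in\partial(\Phi+\delta_{\mathcal X})(x)$, and $\varepsilon>0$. Then there are $z\in\mathcal B_\varepsilon(x)$, $w\in\hat\partial\Phi(z)$, and $t>0$ such that*

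$$
\Phi(z)\le\Phi(x)+\varepsilon,\qquad\|w+t\nabla P(z)-v\|\le\varepsilon .
$$

*Proof.* By definition, $(x,\Phi(x),v)$ is a limit of triples $(x',\Phi(x'),v')$ with $x'\in\mathcal X$ and $v'\in\hat\partial(\Phi+\delta_{\mathcal X})(x')$. As $\varepsilon$ is arbitrary, we may therefore assume $v\in\hat\partial(\Phi+\delta_{\mathcal X})(x)$. Then for all small $r>0$, the lower semicontinuous function

$$
h(z):=\Phi(z)-\Phi(x)-v^T(z-x)+\frac{\varepsilon}{2r}\|z-x\|^2
$$

is positive on $S\cap\mathcal X$, where $S:=\{z\mid\|z-x\|=r\}$. Fix such an $r$ with $r\le\varepsilon$ and $r\|v\|\le\varepsilon$.

The compact sets $\{z\in S\mid h(z)+tP(z)\le0\}$ decrease as $t$ increases. They have no common point, since such a point would lie in $S\cap\mathcal X$ and satisfy $h\le0$. Hence $h+tP>0$ on $S$ for some $t>0$.

Let $z$ minimize $h+tP$ over $\mathcal B_r(x)$. The minimum is at most $h(x)+tP(x)=0$, so $z\notin S$. Thus $z$ is an unconstrained local minimizer, and

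$$
w:=v-\frac{\varepsilon}{r}(z-x)-t\nabla P(z)\in\hat\partial\Phi(z).
$$

This gives $\|w+t\nabla P(z)-v\|\le\varepsilon$. Finally, $h(z)\le0$ gives $\Phi(z)\le\Phi(x)+r\|v\|\le\Phi(x)+\varepsilon$. ∎

## 3. Convergence of the augmented Lagrangian method

The AL function is $\mathcal L(x,\mu,\nu,\rho):=\varphi(x,\mu,\nu,\rho)+\Phi(x)$, with smooth part

$$
\varphi(x,\mu,\nu,\rho):=f(x)+\frac{\|\mu+\rho c^{\mathbf h}(x)\|^2+\|[\nu+\rho d^{\mathbf h}(x)]_+\|^2-\|\mu\|^2-\|\nu\|^2}{2\rho}.
$$

**Algorithm 3.1** (see [6]). The data are multipliers $\mu^0$ and $\nu^0\ge0$, constants $\rho_0>0$, $\gamma>1$, $\tau,\eta\in(0,1)$, $\Upsilon\in\mathbb R$, and tolerances $\epsilon_k\ge0$. For $k=0,1,\dots$, perform the following steps.

(1) Find $x^k\in\mathcal X$ with

$$
\operatorname{dist}\big(0,\nabla_x\varphi(x^k,\mu^k,\nu^k,\rho_k)+\partial(\Phi+\delta_{\mathcal X})(x^k)\big)\le\epsilon_k,\qquad\mathcal L(x^k,\mu^k,\nu^k,\rho_k)\le\Upsilon. \tag{3.1}
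$$

(2) Compute

$$
\begin{aligned}
\mu^{k+1}&=\mu^k+\rho_kc^{\mathbf h}(x^k),&\nu^{k+1}&=[\nu^k+\rho_kd^{\mathbf h}(x^k)]_+,\\
\zeta^{k+1}&=\min\{\nu^{k+1}/\rho_k,-d^{\mathbf h}(x^k)\},\quad&V_k&=\max\{\|c^{\mathbf h}(x^k)\|,\|\zeta^{k+1}\|\}.
\end{aligned}
$$

(3) Keep $\rho_{k+1}=\rho_k$ if $k>0$ and $V_k\le\eta V_{k-1}$. In all other cases, take

$$
\rho_{k+1}=\max\{\gamma\rho_k,\|\mu^{k+1}\|^{1+\tau},\|\nu^{k+1}\|^{1+\tau}\}. \tag{3.2}
$$

In [6], $\Upsilon$ is at least the objective value at a known feasible point and at least the AL value at a starting point in $\mathcal X$. That choice serves to make step (1) executable and plays no role in the proofs below.

Write $y^k:=(\mu^k,\nu^k)$. By step (2), the scaled multiplier step is

$$
s^k:=\frac{y^{k+1}-y^k}{\rho_k}=\Big(c^{\mathbf h}(x^k),\ \max\{d^{\mathbf h}(x^k),-\nu^k/\rho_k\}\Big). \tag{3.3}
$$

**Lemma 3.1.** *If $f+\Phi$ is bounded below on $\mathcal X$, then $s^k\to0$.*

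*Proof.* We first note the entrywise inequalities

$$
[d^{\mathbf h}(x^k)]_+\le|\zeta^{k+1}|\le|\nu^{k+1}-\nu^k|/\rho_k. \tag{3.4}
$$

If $d_i^{\mathbf h}(x^k)\ge0$, all three $i$th entries equal $d_i^{\mathbf h}(x^k)$. Otherwise $\nu_i^{k+1}\le\nu_i^k$, so $0\le\zeta_i^{k+1}\le\min\{\nu_i^k/\rho_k,-d_i^{\mathbf h}(x^k)\}$, and this minimum is the entry on the right.

The second condition in (3.1) reads

$$
f(x^k)+\Phi(x^k)+\frac{\|y^{k+1}\|^2-\|y^k\|^2}{2\rho_k}\le\Upsilon .
$$

Hence $\|y^{k+1}\|\le\|y^k\|+C\sqrt{\rho_k}$ for some constant $C\ge0$. Put $a_k:=\|y^k\|/\rho_k$. The last bound, (3.3), (3.4), and $\rho_{k+1}\ge\rho_k$ give

$$
a_{k+1}\le a_k+2V_k,\qquad V_k\le\|s^k\|\le2a_k+C/\sqrt{\rho_k}. \tag{3.5}
$$

*Case* (a): $\{\rho_k\}$ is bounded. Then $V_k\le\eta V_{k-1}$ for all large $k$, so $\sum_k\rho_kV_k<\infty$. Thus the increments of $\mu^k$ are absolutely summable. By (3.4), so are the positive parts of the increments of the nonnegative sequence $\nu^k$. Therefore $y^k$ converges, and $s^k\to0$.

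*Case* (b): $\rho_k\to\infty$. Let $j=j(k)$ be the first index with $\rho_j=\rho_k$, so that $j\to\infty$ as $k\to\infty$. Since $\rho_j$ was produced by (3.2), we have $a_j\le2\rho_j^{-\tau/(1+\tau)}\to0$, and then $V_j\to0$ by (3.5). The test in step (3) was passed at each iteration $i$ with $j\le i<k$. Hence

$$
a_k\le a_j+2\sum_{i=j}^{k-1}V_i\le a_j+\frac{2V_j}{1-\eta}\to0,
$$

and (3.5) gives $s^k\to0$. ∎

To take limits of subgradients at an accumulation point $x^*$ of $\{x^k\}$, we use either of the following conditions.

- **(A1)** Along some subsequence, both $x^k\to x^*$ and $\Phi(x^k)\to\Phi(x^*)$.
- **(A2)** The sets $\partial\Phi(x^*)$ and $\partial^\infty\Phi(x^*)$ are unchanged when convergence of the function values is omitted from (1.2).

Both hold if $\Phi$ is continuous at $x^*$. Condition (A1) is the one identified in [12]. Condition (A2) is the property that [6] takes for granted when passing to the limit in its inclusion (3.26).

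**Theorem 3.1.** *Let Algorithm* 3.1 *be run with $\epsilon_k\to0$, let $f+\Phi$ be bounded below on $\mathcal X$, and let $x^*$ be an accumulation point of $\{x^k\}$. Then:*

(i) *$c^{\mathbf h}(x^k)\to0$ and $[d^{\mathbf h}(x^k)]_+\to0$ along the whole sequence.*

(ii) *$x^*\in\mathcal F$.*

(iii) *Suppose that $x^*$ satisfies BQ, that the system $c(x)=0$, $d(x)\le0$ satisfies RCPLD at $x^*$, and that* (A1) *or* (A2) *holds. Then $x^*$ is a KKT point of* (1.1).

*Proof.* Statement (i) follows from Lemma 3.1 and (3.3). It implies (ii), because $\mathcal X$ is closed and $c^{\mathbf h}$, $d^{\mathbf h}$ are continuous.

For (iii), restrict $k$ to a subsequence with $x^k\to x^*$, chosen as in (A1) if that condition holds. Define

$$
g_k(z):=\nabla c^{\mathbf h}(z)\mu^{k+1}+\nabla d^{\mathbf h}(z)\nu^{k+1}.
$$

If $\nu_i^{k+1}>0$, the corresponding entry of $s^k$ equals $d_i^{\mathbf h}(x^k)$. Since $s^k\to0$, it follows that $\nu_i^{k+1}=0$ for large $k$ whenever $d_i^{\mathbf h}(x^*)<0$. Thus, for large $k$, we have $g_k(z)\in K(z)$ for every $z$.

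The gradient in (3.1) equals $\nabla f(x^k)+g_k(x^k)$. So there are $v^k\in\partial(\Phi+\delta_{\mathcal X})(x^k)$ with $v^k+g_k(x^k)\to-\nabla f(x^*)$. Apply Lemma 2.2 to $x^k$ and $v^k$, with $\varepsilon\le1/k$ so small that $\|g_k(z)-g_k(x^k)\|\le1/k$ on $\mathcal B_\varepsilon(x^k)$. Call the resulting objects $z^k$, $w^k$, $t_k$, and put $u^k:=g_k(z^k)+t_k\nabla P(z^k)$. Then $z^k\to x^*$ and, using (2.3),

$$
w^k\in\hat\partial\Phi(z^k),\qquad u^k\in K(z^k)\ \text{ for large }k,\qquad w^k+u^k\to-\nabla f(x^*). \tag{3.6}
$$

Under (A1), the bound $\Phi(z^k)\le\Phi(x^k)+1/k$ and lower semicontinuity give $\Phi(z^k)\to\Phi(x^*)$. Under (A2), this convergence is not required. In either case, $(z^k,w^k)$ may be used in the definitions of $\partial\Phi(x^*)$ and $\partial^\infty\Phi(x^*)$.

Suppose that $\{w^k\}$ is unbounded. Along a subsequence, $\|w^k\|\to\infty$ and $w^k/\|w^k\|$ tends to a unit vector $\bar w\in\partial^\infty\Phi(x^*)$. By (3.6), $u^k/\|w^k\|\to-\bar w$. Lemma 2.1 then gives $-\bar w\in K(x^*)\subseteq\mathcal N_{\mathcal F}(x^*)$, contrary to BQ.

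Hence a subsequence of $\{w^k\}$ converges to some $w\in\partial\Phi(x^*)$. Along it, $u^k\to-\nabla f(x^*)-w$, and this limit lies in $K(x^*)$ by Lemma 2.1(ii). So $x^*$ is a KKT point. ∎

*Remark* 3.1. The hypothesis of [6] that the easy subsystem satisfies RCPLD does not follow from the others. For $n=1$, $c^{\mathbf h}(x)=x$, and $c^{\mathbf e}(x)=x^2$, RCPLD holds at $0$ for the full system and fails for the easy one. Also, RCPLD for the full system entered the proof only through Lemma 2.1(ii). It can therefore be replaced by the conclusion of that statement, which is the cone-continuity property of [4].

*Remark* 3.2. The penalty $\Phi(x)=\lambda\|x\|_0$, where $\lambda>0$ and $\|x\|_0$ counts the nonzero entries, satisfies (A2) everywhere. Here $\hat\partial\Phi(z)=\{w\mid w_i=0\text{ whenever }z_i\ne0\}$. For $z$ near $x^*$ this set lies in the subspace $\hat\partial\Phi(x^*)$, which is contained in both $\partial\Phi(x^*)$ and $\partial^\infty\Phi(x^*)$.

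Finally, we show that the assumption "(A1) or (A2)" cannot be deleted, even if all the hypotheses printed in [6, Theorem 3.1] are kept.

*Example* 3.1. Take $n=1$, $f=0$, no equality constraints, $d^{\mathbf h}(x)=x-2$, and $d^{\mathbf e}(x)=(x-1,-x-1)$. Then $\mathcal F=\mathcal X=[-1,1]$. The function

$$
\Phi(x):=\begin{cases}x,&x\le0,\\ 1,&x>0,\end{cases}
$$

is lower semicontinuous and bounded below on $\mathcal X$. Let $\nu^0=0$, $\epsilon_k=0$, and $\Upsilon=1$. Then $\nu^k=0$ for all $k$ and $\mathcal L=\Phi\le1$ on $\mathcal X$, so $\Upsilon$ obeys the rule of [6].

The points $x^k=1/(k+2)$ satisfy (3.1), because $\mathcal L+\delta_{\mathcal X}$ is constant near each of them. They converge to $x^*=0$. All constraints are affine, so both systems satisfy RCPLD. BQ holds because $\mathcal N_{\mathcal F}(0)=\{0\}$. However, $K(0)=\{0\}$ and $\partial\Phi(0)=[1,\infty)$, so $x^*$ is not a KKT point.
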